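# Key Components: Reusable Modules of Adversarially Trained Causal Models with Images and Labels, Finest under DDH and LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular training of deep causal generative models rests on Tian's factorization. If a model reproduces the data distribution exactly, each c-component is correct on its own and can be reused. Adversarial training certifies less: only that critics of bounded size cannot tell generated samples from real ones.

We determine what replaces c-components in this setting, for every fixed causal graph and every division of its variables into high-dimensional *images* and finite-valued *labels*. The answer is a partition into *key components*, computable in polynomial time. When the true mechanisms are circuits of bounded size, unions of key components can be taken from different well-trained models and assembled into another well-trained model. The critics need only a constant-factor overhead, independent of dimension, and no positivity or hardness assumption is used. Under decisional Diffie–Hellman (DDH) and learning with errors (LWE) with subexponential modulus-to-noise ratio, no other partition has this property.

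We also prove a bounded-critic version of the Tian–Pearl identification theorem. Under overlap, intervening on a label is guaranteed to give correct samples, jointly with the label's natural value, if the label has no child in its key component. Under the same hardness assumptions, this condition is necessary.

## 1 Introduction

A deep causal generative model (DCM) has one generator for each vertex of a causal graph. Confounded generators share noise. Rahman and Kocaoglu (2024) proposed training such a model in modules built from c-components, so that costly pre-trained image generators can be reused. Their guarantee assumes that every target distribution is matched exactly. For images, even a perfectly optimized adversarial loss shows only that a bounded critic finds no discrepancy. Which modules and causal effects can be trusted on that evidence?

As an example, take a treatment $X$, an outcome $Y$ and two images $Z_1,Z_2$, with

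$$Z_1\leftrightarrow X,\quad Z_2\to X,\quad Z_2\leftrightarrow Y,\quad Z_1\to Y,\quad X\to Y .$$

The images form a back-door set. Now let them be Diffie–Hellman public keys $g^{\alpha},g^{\beta}$, whose exponents are the two confounders. The mechanisms of $X$ and $Y$ can both compute a pseudorandom sign $K$ from $g^{\alpha\beta}$. With independent signs $e_1,e_2$ of mean $0.8$, consider two models:

- $X=Ke_1$ and $Y=Ke_2$.
- $X$ is a fair sign and $Y=Xe_1e_2$.

Under DDH, no polynomial-size critic separates them. Yet $\mathbb E[Y\mid do(X=1)]$ is negligible in the first and $0.64$ in the second. To a bounded critic, two c-components have become one.

This effect depends on which variables are high-dimensional. It never occurs with one image. It also disappears if the ring of two image–label pairs above is replaced by a ring of three. Our contributions are as follows.

- We define key components for any graph with images and labels. We prove unconditionally that, to bounded critics, models of bounded size factorize over them (Lemmas B.2 and C.1).
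- We show that unions of key components can be exchanged between well-trained models of bounded size. Under DDH and LWE, key components are the unique finest such modules (Theorem 4.2).
- Under overlap, we characterize the sets of labels on which interventions are guaranteed jointly with the natural treatment values. Necessity uses DDH and LWE. For treatments without image parents, the characterization also holds for the ordinary interventional distribution of all remaining variables (Theorem 4.3).

## 2 Related Works

Kocaoglu et al. (2018) arranged adversarially trained generators along a causal graph, and Xia et al. (2021) treated latent confounders. Rahman and Kocaoglu (2024) introduced modular training. Rahman, Jordan and Kocaoglu (2024) sample identifiable effects with conditional generators. The causal guarantees in these works concern exact matching. Their graphical basis is the factorization of Tian and Pearl (2002), who proved that $P(V\mid do(x))$ is identifiable exactly when $x$ has no child in its c-component. Shpitser and Pearl (2009) studied the version that keeps the natural treatment value.

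Arora et al. (2017) formalized the distance that a bounded critic certifies. Chen et al. (2022) separated it from distribution learning under cryptographic assumptions. Ding, Daskalakis and Feizi (2021) study local critics for Bayesian networks without confounders. Bynum, Ranganath and Cho (2026) use "computational identifiability" for a different notion, the success of a finite search for an estimator.

The closest cryptographic result is that of Haitner et al. (2018): roughly, a two-party protocol either has outputs that look independent given its transcript, or yields key agreement. We determine, from the communication graph and the message types, where such independence is forced.

Our sufficiency proof uses four existing ideas:

- regularity against circuits (Trevisan, Tulsiani and Vadhan, 2009);
- box norms and ultraproducts from hypergraph regularity (Gowers, 2007; Elek and Szegedy, 2012);
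- indexing by down-sets of a partial order, as in Jung et al. (2021);
- the cut-and-paste lemma of Bar-Yossef et al. (2004).

Our counterexamples use encrypted garbling tokens (Sahai and Seyalioglu, 2010), nested garbled circuits (Garg and Srinivasan, 2018; Benhamouda and Lin, 2018) and shift-hiding functions (Peikert and Shiehian, 2018). Halevi et al. (2016) study secure computation under restricted interaction patterns.

## 3 Background

Fix an acyclic directed mixed graph $G$ on $V=I\sqcup L$. A *label* in $L$ takes values in a fixed finite alphabet. An *image* in $I$ is a bit string of any length. A *c-component* is a connected component of the bidirected edges.

**Definition 3.1 (Model).** A model on $G$ has an independent uniform noise string for each vertex and each bidirected edge. Each vertex is computed by a Boolean circuit, its *mechanism*, from its parents and its incident noises. The *size* of the model is the total size of these circuits, counting inputs and outputs.

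This covers both the true structural causal model and a finite-precision DCM. Models that we compare have the same alphabets and image lengths, with noises padded to equal lengths.

**Definition 3.2 (Critic distance).** Let $d_s(P,Q)$ be the maximum of $|P(T=1)-Q(T=1)|$ over Boolean circuits $T$ of size at most $s$ that read $V$. For sequences indexed by $n$, write $P\approx Q$ if all polynomial-size circuits have negligible advantage.

**Definition 3.3 (Intervention and overlap).** Let $a$ assign values to a set $X'$ of labels. In the model $P^a$, the children of $X'$ read $a$, while the members of $X'$ still output the natural values of their own mechanisms. The model $P$ has *$\eta$-overlap on $X\subseteq L$* if every value of $X$ has conditional probability at least $\eta$ given $V\setminus X$.

Thus $P^a$ is the single-world distribution of Richardson and Robins (2013). Its marginal on $V\setminus X'$ is $P(\cdot\mid do(a))$. It also gives the effect of treatment on the treated.

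## 4 Deep Causal Generative Models with Bounded Critics

### 4.1 Key Components: Intuitive Explanation

Think of noises as secrets and images as public messages. Two generators behave as one module if they can hold signs that each look random, but whose product is public. Flipping both signs is then invisible, while flipping only one is detected.

Images on a common cycle can arrange this by exchanging keys. A label can use a key, but it is too small to publish or forward one. It can therefore take part in only two ways. It may see an image that responds to one of its own secrets. Or it may exchange keys with a second label through images, as in the introduction. The main work is to prove that longer arrangements achieve nothing more.

### 4.2 The Criterion and Its Guarantees

Delete the labels from $G$ and treat each bidirected edge as two opposite arcs. The strongly connected components of this digraph are the *blocks*. Write $A\preceq B$ if block $A$ reaches block $B$ in it. For a label $u$, say that:

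- $u$ *owns* a block if it has a bidirected edge to an image in that block;
- $u$ *sees* an image if there is a directed path from that image to $u$ whose other vertices are all images, and it sees a block if it sees an image in it;
- $u$ is *tied* to $B$ if it owns $B$, or if it sees $B$ and owns some $A\preceq B$.

**Definition 4.1 (Key components).** Link the following pairs:

- **(L1)** the endpoints of a bidirected edge;
- **(L2)** two images in one block;
- **(L3)** a label and an image in a block to which the label is tied;
- **(L4)** two labels, each of which sees a block to which the other is tied.

The connected components of the links are the *key components*, or *k-components*.

They are unions of c-components, and reachability computations find them in polynomial time.

**Assumptions.** Part (i) of each theorem uses no hardness assumption. Part (ii) assumes DDH, and LWE with subexponential modulus-to-noise ratio, both against polynomial-size circuits. Appendix D.1 states the exact primitives used.

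**Theorem 4.2 (Reuse of modules).** Let $S_1,\dots,S_r$ partition $V$. Given models $Q_1,\dots,Q_r$, let $Q$ be the model that takes the mechanisms of $S_j$ from $Q_j$.

(i) Suppose each $S_j$ is a union of k-components. For every $\varepsilon>0$ there are $C,\delta>0$, depending only on $G$, the label alphabets and $\varepsilon$, such that for all $s$ and all models $P,Q_1,\dots,Q_r$ of size at most $s$,

$$\max_j d_{Cs}(P,Q_j)\le\delta\quad\Longrightarrow\quad d_s(P,Q)\le\varepsilon .$$

(ii) Otherwise, under the hardness assumptions, there are polynomial-size models with binary labels such that $Q_j\approx P$ for every $j$, but a polynomial-size critic separates $Q$ from $P$ with advantage $1-o(1)$.

**Theorem 4.3 (Interventions).** Let $X\subseteq L$.

(i) Suppose no member of $X$ has a child in its own k-component. For all $\varepsilon,\eta>0$ there are $C,\delta>0$, depending only on $G$, the label alphabets, $\varepsilon$ and $\eta$, with the following property. If $P,Q$ have size at most $s$ and $P$ has $\eta$-overlap on $X$, then

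$$d_{Cs}(P,Q)\le\delta\quad\Longrightarrow\quad d_s(P^a,Q^a)\le\varepsilon$$

for every assignment $a$ to every subset of $X$.

(ii) Suppose $x\in X$ has a child in its k-component. Under the hardness assumptions, there are polynomial-size models $P\approx Q$ and a value $a$ of $x$ such that a polynomial-size critic separates $P^a$ from $Q^a$ with constant advantage. Both models have constant overlap on $X$, and their labels take at most three values. If $x$ has no image parent, the labels can be binary and the critic can ignore the natural value of $x$.

Appendices B and C prove the parts (i). Appendices D and E prove the parts (ii).

## 5 Evaluation on Example Graphs

**One image.** With only one block, a label is tied to it exactly when it owns it. Hence k-components equal c-components. This covers the front-door and CelebA graphs of Rahman and Kocaoglu (2024). For models of bounded size, their c-components remain reusable against bounded critics, and their treatment interventions are guaranteed whenever overlap holds.

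**Diamond graph.** Their two-image graph is $I_1\to \mathit{Digit}\to I_2\to \mathit{Color}$, with $I_1\leftrightarrow \mathit{Color}\leftrightarrow \mathit{Digit}$. Its k-components are $\{I_1,\mathit{Digit},\mathit{Color}\}$ and $\{I_2\}$. Adding $I_1\to I_2$ leaves the c-components unchanged. However, it ties $\mathit{Color}$ to $\{I_2\}$, so only one k-component remains.

**Rings.** Take images $Z_i$ and labels $u_i$, indexed modulo $r$, with $Z_i\leftrightarrow u_i$ and $Z_{i-1}\to u_i$.

- For $r=2$, rule (L4) joins everything. Modular-DCM trains the two pairs separately, so it splits a k-component.
- For $r\ge3$, the pairs $\{Z_i,u_i\}$ are separate k-components, although they lie on a cycle.
- If the $u_i$ are images, there is one k-component for every $r$.

The criterion therefore differs both from c-components and from merging all cycles.

## 6 Conclusion

For models of bounded size trained against bounded critics, key components take the place of c-components. They can be reused across models, and under overlap they give a Tian–Pearl criterion for interventions on labels. Under DDH and LWE, the first result is optimal, and so is the second when natural treatment values are retained.

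## A Limitations and Future Work

The constants $C,\delta$ come from a compactness argument and are not explicit. The theorems describe what a small critic distance certifies. They do not show that an optimizer attains it. The counterexamples are worst-case constructions.

Theorem 4.3(i) applies to any ancestral subgraph, so it also gives sufficient conditions for marginal outcomes. We do not claim necessity for marginal outcomes. Nor do we claim it when the treatment has image parents and its natural value is discarded.

## B Independence of Key Components

### B.1 The Switch Model

Fix finitely many sequences of models whose $n$th terms have size at most $s_n$. Call a sequence of circuits *small* if its size is $O(s_n)$.

Give each vertex $v$ an extra private noise $\sigma_v$, its *switch*. The switch is uniform over the finite set of pairs consisting of one of the models and an assignment to the label parents of $v$. The vertex runs the named model's mechanism on its noises, its actual image parents and the named label values. In this *switch model*, no vertex reads the output of a label.

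The *record* $R_v$ consists of $\sigma_v$ and, if $v$ is a label, its output. Let $H$ be the tuple of all images.

For a block $B$, let $\omega_B$ collect all noises entering its images, including switches. No noise belongs to two blocks. Regard each remaining noise as an *empty block*, incomparable with all other blocks. The vectors $\omega_B$ are independent. The images in $B$ are computed by small circuits from $\omega_B$ and images in strictly lower blocks.

For each vertex $v$, define:

- $O(v)$: the blocks containing a noise that enters $v$;
- $W(v)$: the images that $v$ sees, with $W(v)=\emptyset$ if $v$ is an image;
- $E(v)$: the blocks in $O(v)$ together with those meeting $W(v)$.

The set $W(v)$ contains the image parents of its members. A small circuit computes $R_v$ from $W(v)$ and $(\omega_B)_{B\in O(v)}$.

A *down-set* is a set of blocks closed downward under $\preceq$. Call a down-set $J$ *active for $v$* if it meets $O(v)$ and all its maximal blocks lie in $E(v)$.

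**Lemma B.1.** If $J$ is active for both $u$ and $v$, then $u$ and $v$ lie in one k-component.

*Proof.* Let $u\ne v$. Choose maximal blocks $B_u,B_v$ of $J$ lying at or above a member of $O(u)$ and of $O(v)$, respectively. Both belong to $E(u)\cap E(v)$. If either is empty, it is a noise entering both vertices, and (L1) applies.

Otherwise, $u$ is an image in $B_u$ or a label tied to $B_u$, and likewise for $v$ and $B_v$. If $B_u\in O(v)$ or $B_v\in O(u)$, then (L2) and (L3) connect them. In the remaining case, $v$ sees $B_u$ and $u$ sees $B_v$. Both are then labels, and (L4) applies. ∎

### B.2 Conditional Independence in the Limit

Take all limits along a fixed non-principal ultrafilter. We use the ultraproduct probability space (see Elek and Szegedy, 2012). Every sequence of events $(A_n)$ defines an event there with probability $\lim\Pr(A_n)$, and this correspondence respects finite Boolean operations.

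Let $\mathcal E$ be the σ-algebra generated by events that small circuits decide from $H$. For a down-set $J$, define two more σ-algebras in the same way:

- for $\mathcal E_J$, the circuits read the images in $J$;
- for $\mathcal B(v,J)$, they read $(\omega_B)_{B\in O(v)\cap J}$ and the images of $W(v)$ in $J$.

The defining events are called *generators*. Those of $\mathcal E_J$ and $\mathcal B(v,J)$ depend only on $\omega_J$.

Let $J'$ be the down-set generated by $E(v)\cap J$. Then $\mathcal B(v,J)=\mathcal B(v,J')$. Consequently,

$$\mathcal B(v,J)\subseteq\mathcal E,\quad\text{or}\quad \mathcal B(v,J)=\mathcal B(v,J')\text{ for some }J'\subseteq J\text{ active for }v. \tag{1}$$

**Lemma B.2.** The records $R_\Gamma=(R_v)_{v\in\Gamma}$ of the k-components $\Gamma$ are mutually independent given $\mathcal E$.

*Proof sketch.* We reveal information one active down-set at a time. By Lemma B.1, each step belongs to one k-component. The Cauchy–Schwarz inequality shows that any correlation with earlier information is explained by information which that component already had.

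*Proof.* List the down-sets that are active for some vertex as $J_1,\dots,J_N$, in nondecreasing size. Let $\mathcal A_i$ be the join of $\mathcal B(v,J_i)$ over the vertices $v$ for which $J_i$ is active. By Lemma B.1, these vertices lie in one k-component $\Gamma_i$. Put

$$\mathcal F^k_\Gamma=\mathcal E\vee\bigvee_{i\le k,\ \Gamma_i=\Gamma}\mathcal A_i .$$

By (1), $R_\Gamma$ is $\mathcal F^N_\Gamma$-measurable. We prove by induction on $k$ that the $\mathcal F^k_\Gamma$ are independent given $\mathcal E$. The case $k=0$ is trivial.

For the induction step, write $J=J_k$, and let $M$ be its set of maximal blocks. Set

$$\mathcal G=\mathcal E\vee\bigvee_{i<k}\mathcal A_i,\qquad 
\mathcal C=\mathcal E_J\vee\bigvee_{v}\bigvee_{B\in M}\mathcal B(v,J\setminus\{B\}),$$

where $v$ ranges over the vertices for which $J$ is active. By (1), $\mathcal C\subseteq\mathcal F^{k-1}_{\Gamma_k}\subseteq\mathcal G$. Also $\mathcal C\subseteq\mathcal A_k\vee\mathcal E_J$. We claim that every $\mathcal A_k$-measurable indicator $f$ satisfies

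$$\mathbb E[f\mid\mathcal G]=\mathbb E[f\mid\mathcal C]. \tag{2}$$

Let $f'=f-\mathbb E[f\mid\mathcal C]$. Let $T$ be the indicator of a generator of $\mathcal E$. For $i<k$, let $b_i$ be the indicator of a finite intersection of generators of $\mathcal A_i$. Products $T\prod_i b_i$ span a dense subspace of $L^2(\mathcal G)$. It therefore suffices to show that $\gamma=|\mathbb E[f'T\prod_i b_i]|$ is zero.

Suppose $\gamma>0$, and let $0<\theta<\gamma$. Choose a function $\varphi$ of finitely many generators of $\mathcal A_k$ and $\mathcal E_J$, with $|\varphi|\le1$ and $\|\varphi-f'\|_1\le\theta$. It is defined at each finite $n$. The numbers $\gamma_n=|\mathbb E[\varphi T\prod_i b_i]|$, computed at $n$, have limit at least $\gamma-\theta$. We now work at a fixed $n$.

*Step 1: remove the blocks outside $J$.* By averaging, fix their noises so that the absolute correlation remains at least $\gamma_n$. Their images can be recomputed from these constants and the images in $J$. Thus $T$ becomes a generator $T'$ of $\mathcal E_J$. For $i<k$, the down-set $J_i$ does not contain $J$, so it omits a block of $M$. Hence each $b_i$ is independent of at least one coordinate $\omega_B$ with $B\in M$.

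*Step 2: apply Cauchy–Schwarz.* Let $\psi=\varphi T'$, and let $\omega'$ be an independent copy of the coordinates in $M$. For $S\subseteq M$, obtain $\omega^S$ from $\omega$ by using $\omega'$ on $S$. Condition on $\omega_{J\setminus M}$, apply Cauchy–Schwarz once for each block of $M$, and then use Jensen's inequality. This gives the box-norm bound

$$\gamma_n^{2^{|M|}}\le\mathbb E_{\omega,\omega'}\prod_{S\subseteq M}\psi(\omega^S).$$

Fix $\omega'$ by averaging. Then $\mathbb E[\varphi\Delta]\ge\gamma_n^{2^{|M|}}$, where

$$\Delta(\omega)=T'(\omega)\prod_{\emptyset\ne S\subseteq M}\psi(\omega^S),\qquad|\Delta|\le1 .$$

*Step 3: the limit of $\Delta$ is $\mathcal C$-measurable.* Consider a generator of $\mathcal B(v,J)$ evaluated at $\omega^S$, with $S\neq\emptyset$. The images in $J\setminus S$ are unchanged, because the blocks of $S$ are maximal in $J$. The images of $W(v)$ in $S$ can be recomputed in topological order from the fixed $\omega'$ and their image parents, which lie in $W(v)$. The result is a generator of $\mathcal B(v,J\setminus S)\subseteq\mathcal C$.

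In the same way, a generator of $\mathcal E_J$ evaluated at $\omega^S$ is again a generator of $\mathcal E_J$. So $\Delta$ is a fixed function of finitely many events of $\mathcal C$.

It follows that $\mathbb E[f'\Delta]=0$ in the limit, and so

$$(\gamma-\theta)^{2^{|M|}}\le\mathbb E[\varphi\Delta]\le\theta .$$

This is false for small $\theta$, which proves (2).

Finally, take bounded $\mathcal F^{k-1}_\Gamma$-measurable functions $y_\Gamma$. By (2), we may replace $f$ by $\mathbb E[f\mid\mathcal C]$, apply the induction hypothesis, and replace it back. This gives

$$\mathbb E\Big[f\prod_\Gamma y_\Gamma\,\Big|\,\mathcal E\Big]=\mathbb E[fy_{\Gamma_k}\mid\mathcal E]\prod_{\Gamma\ne\Gamma_k}\mathbb E[y_\Gamma\mid\mathcal E].$$

The products $fy_{\Gamma_k}$ span a dense subspace of $L^2(\mathcal F^k_{\Gamma_k})$, so the induction step follows. ∎

## C Proofs of Sufficiency

Suppose part (i) of either theorem fails for some $\varepsilon$ and, where relevant, $\eta$. For each $n$, take a counterexample with $C=n$ and $\delta=1/n$, and call its size bound $s_n$. Passing to a subsequence, we may fix the assignment $a$. All small critics have vanishing advantage between $P$ and each given trained model. Apply Appendix B to these sequences.

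### C.1 Factorization

Let $U$ be one of the given models and $\ell$ an assignment to all labels. Let $\Sigma_\Gamma(U,\ell)$ be the event that all switches in $\Gamma$ name $U$ and the values from $\ell$. Define

$$f^U_\Gamma(\ell)=\frac{\Pr[\Sigma_\Gamma(U,\ell)\text{ and the labels in }\Gamma\text{ output }\ell_\Gamma\mid\mathcal E]}{\Pr[\Sigma_\Gamma(U,\ell)]}.$$

Say that a sequence of models has *density* $p$ if each $p(\ell)$ is $\mathcal E$-measurable and

$$\lim\Pr[L=\ell,\ T(H)=1]=\mathbb E[T\,p(\ell)]$$

for every small $T$. Densities are unique almost everywhere and satisfy $\sum_\ell\mathbb E\,p(\ell)=1$. Two sequences have equal densities exactly when all small critics have limiting advantage zero.

**Lemma C.1.** The model that takes each k-component $\Gamma$ from $U_\Gamma$ has density $\prod_\Gamma f^{U_\Gamma}_\Gamma(\ell)$.

If no label assigned by $a$ has a child in its own k-component, then $U^a$ has density $\prod_\Gamma f^U_\Gamma(\ell^\Gamma)$. Here $\ell^\Gamma$ is $\ell$ overwritten by $a$ outside $\Gamma$.

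*Proof.* Fix the noises. By induction along a topological order, a model outputs labels $\ell$ and images $h$ if and only if it does so when every vertex is made to read its label parents from $\ell$. The latter experiment is the switch model conditioned on $\bigcap_\Gamma\Sigma_\Gamma(U_\Gamma,\ell)$. Lemma B.2 and the independence of the switches give the first formula.

In $U^a$, a vertex of $\Gamma$ reads $a$ from its assigned parents. All of these lie outside $\Gamma$, so the vertex reads $\ell^\Gamma$. Since $\ell^\Gamma$ agrees with $\ell$ on $\Gamma$, the same argument applies. ∎

**Lemma C.2 (Cut and paste).** If $P$ and $U$ have the same density $p$, then $f^U_\Gamma=f^P_\Gamma$ almost everywhere on $\{p>0\}$, for every $\Gamma$.

*Proof.* Exchange $\Gamma$ between $P$ and $U$, and let $p',p''$ be the densities of the two resulting models. Lemma C.1 gives $p'p''=p^2$. Hence

$$\sum_\ell\mathbb E\big(\sqrt{p'}-\sqrt{p''}\big)^2=1+1-2=0 .$$

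So $p'=p''=p$. Where $p>0$, cancel the factors outside $\Gamma$. ∎

**Proof of Theorem 4.2(i).** Every $Q_j$ has the density $p$ of $P$. By Lemmas C.1 and C.2, the density of $Q$ equals $p$ on $\{p>0\}$. Both have total mass one, so they are equal almost everywhere. This contradicts the existence of critics of size $s_n$ with advantage greater than $\varepsilon$. ∎

### C.2 Interventions

**Lemma C.3.** Suppose $P$ has $\eta$-overlap on $X$, and no member of $X$ has a child in its c-component. For every assignment $a$ to a subset of $X$,

$$P^a(v)\le\eta^{-|V|}P(z),\qquad\text{where } z=v_{V\setminus X}.$$

*Proof.* Order the vertices topologically. Let $P[S](v)$ be the probability that the mechanisms in $S$, given parent values from $v$, output $v_S$. Different c-components $D$ use independent noises, so

$$P(v_{\le i})=\prod_D P[D_{\le i}](v),\qquad P^a(v_{\le i})=\prod_D P[D_{\le i}](v^D),$$

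where $v^D$ is $v$ overwritten by $a$ outside $D$.

We prove $P^a(v_{\le i})\le\eta^{-i}P(z_{\le i})$ by induction. We may assume $P^a(v_{<i})>0$, and hence $P(z_{<i})>0$. Let $D$ contain vertex $i$. Overlap gives $P(v^D_{<i})\ge\eta P(z_{<i})>0$. The two factorizations then yield

$$P^a(v_{\le i})/P^a(v_{<i})=P(v^D_{\le i})/P(v^D_{<i}).$$

If vertex $i$ is in $X$, this ratio is at most $1$. Otherwise, it is at most $P(z_{\le i})/(\eta P(z_{<i}))$. Either bound completes the step. ∎

**Proof of Theorem 4.3(i).** Let $p$ be the common density of $P$ and $Q$, and let $\bar p$ be its sum over the values of $X$. Overlap passes to the limit and gives $p\ge\eta\bar p$.

Each $\ell^\Gamma$ differs from $\ell$ only on $X$. Thus $p(\ell^\Gamma)>0$ wherever $\bar p>0$. By Lemmas C.1 and C.2, the densities of $P^a$ and $Q^a$ agree on $\{\bar p>0\}$.

By Lemma C.3, the density of $P^a$ has all its mass on that set. The two densities are therefore equal almost everywhere, which is again a contradiction. ∎

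## D Realizing the Links

### D.1 Primitives

All security statements are against polynomial-size circuits. We ignore the negligible error in sampling from finite sets with random bits.

**DDH.** There are efficient prime-order groups in which $(g^\alpha,g^\beta,g^{\alpha\beta})$ is indistinguishable from a uniform triple. Let $h$ be a bit-valued function on the group with negligible bias, such as comparison with the median encoding. DDH gives perfectly correct, semantically secure public-key encryption, namely ElGamal.

**Garbling.** DDH also implies Yao's garbling scheme (see Bellare, Hoang and Rogaway, 2012). Garbling a circuit $\Phi$ produces a garbled circuit and two *tokens* for each input wire. The garbled circuit and the tokens selected by an input $z$ allow efficient computation of $\Phi(z)$. Together, they can be simulated from $\Phi$ and $\Phi(z)$.

**Shift-hiding functions** (Peikert and Shiehian, 2018). Under LWE with subexponential modulus-to-noise ratio, the following efficient algorithms exist for any polynomial bound on circuit size, with a suitable superpolynomial modulus $q$. Key generation produces public parameters $pp$ and a master key $mk$. From $mk$ and a circuit $f$ with values in $\mathbb Z_q$, one derives a key $sk_f$. Two properties hold:

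- For every $f$ chosen in advance, $(pp,sk_f)$ can be simulated without $f$.
- For every input $z$, except with negligible probability, $\mathrm{SEval}(pp,sk_f,z)$ and $\mathrm{Eval}(pp,mk,z)+f(z)$ differ modulo $q$ by a negligible fraction of $q$.

We use LWE only through this primitive, and only for (L4).

In our constructions, an image is a tuple of published *fields* together with copies of its image parents. A label therefore knows every field of every image it sees. Sizes stay polynomial because $G$ is fixed. Different gadgets use independent portions of the noises.

### D.2 Secure Computation by a Block

**Lemma D.1.** Let $B$ be a block. Give each image in $B$ a private input, and each image in a block $A\preceq B$ a public input. Each input is an efficient function of its holder's noises. For any polynomial-size circuit $\Phi$ on these inputs, the images can publish fields such that:

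1. the output of $\Phi$ is efficiently computable from the fields;
2. for every value of the inputs, the fields can be simulated from the public inputs and that output.

*Proof.* We first define a *chain* along a path $v_0,\dots,v_m$ in the digraph of images. It carries a string known to $v_m$.

For $1\le j\le m$, the vertex $v_{j-1}$ generates a key pair $(pk_j,sk_j)$ and publishes $pk_j$. If the arc to $v_j$ comes from a bidirected edge, it uses that edge's noise to do so. Thus $v_j$ knows $pk_j$, either from shared noise or from its parent. The vertex $v_j$ publishes $\mathrm{Enc}_{pk_j}(sk_{j+1})$, where $sk_{m+1}$ denotes the carried string.

The *opening key* $sk_1$ is known to $v_0$, and it reveals the string by successive decryptions. For $m=0$, it is the string itself. If the opening key is used nowhere else, semantic security lets us replace the ciphertexts by encryptions of zeros, in the order $j=1,\dots,m$.

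Now choose a coordinator $o\in B$. It generates $(pk,sk)$ and publishes $pk$. Let $\Phi'$ take $sk$, ciphertexts $(c_v)_{v\in B}$ and the public inputs, decrypt the ciphertexts, and apply $\Phi$. The fields are as follows.

- The coordinator garbles $\Phi'$ and publishes it with the tokens for $sk$. Each token of every other wire is carried by a separate chain, from the holder of the corresponding input to $o$.
- The holder of a public input publishes it, together with the opening keys selected by its bits.
- Each $v\in B$ garbles a circuit $\Psi_v$. Its inputs are the private input of $v$, encryption coins, all opening keys for the wires of $c_v$, and $pk$. It outputs the encryption $c_v$ of the private input, together with the opening keys selected by the bits of $c_v$.
- The vertex $v$ publishes the garbled $\Psi_v$ and the tokens for all its inputs except $pk$. The tokens for $pk$ are carried by chains from $o$ to $v$. The coordinator publishes the opening keys selected by $pk$.

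All required paths exist, because $B$ is strongly connected and every holder reaches $B$. Anyone can evaluate the circuits $\Psi_v$ and then $\Phi'$, which proves the first claim.

For the second claim, make these replacements in order:

1. Put zeros in the unopened chains for the $pk$ wires.
2. Simulate each garbled $\Psi_v$ and its selected tokens from its output.
3. Put zeros in the unopened chains for $\Phi'$. Their opening keys now occur nowhere else.
4. Simulate the garbled $\Phi'$ and its selected tokens from the output of $\Phi$.
5. Replace each $c_v$ by an encryption of zeros. The key $sk$ now occurs nowhere else.

Each replacement is indistinguishable. The final experiment uses only the public inputs and the output. ∎

The simulation holds for every fixed input. It therefore remains valid jointly with any side information that is independent of the gadget's own randomness.

### D.3 Channels

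A *channel* between $u$ and $v$ consists of image fields $\Pi$, which depend on no label, and signs $k_u,k_v$ computable by the respective mechanisms. We require an efficient function $\kappa$ such that

$$k_uk_v=\kappa(\Pi)\ \text{ except with negligible probability},\qquad(\Pi,k_u)\approx(\Pi,\text{independent fair sign}).$$

These conditions imply the flip symmetry

$$(\Pi,k_u,k_v)\approx(\Pi,-k_u,-k_v). \tag{3}$$

**Lemma D.2.** Under the hardness assumptions, every linked pair has a channel.

*Proof.* First, a label $u$ tied to a block $B$ can share a *pad* with the computation of Lemma D.1. This is a string of any polynomial length that looks uniform given the fields published to create it.

If $u$ owns $B$, take the pad from the shared noise and make it a private input. Otherwise, $u\leftrightarrow t$ for an image $t$ in a block $A\preceq B$, and $u$ sees some $w\in B$. For each pad bit, take a fresh exponent $\alpha$ from the noise on $u\leftrightarrow t$. Let $t$ supply $g^\alpha$ as a public input. Let $w$ choose a private input $\beta$ and publish $g^\beta$. Both $u$ and the block computation can obtain $h(g^{\alpha\beta})$. By DDH, these bits look uniform.

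**(L1).** Use a sign from the shared noise.

**(L2).** Each image chooses a private fair sign, and the block computes their product. Lemma D.1 gives the required secrecy.

**(L3).** The label takes its sign from a pad. The image chooses a private fair sign, and the block computes the product. Simulate the block computation and then replace the pad by uniform bits. This proves secrecy.

**(L4).** Let $u$ be tied to $B$ and $v$ to $B'$. Choose $w\in B$ seen by $v$, and $w'\in B'$ seen by $u$. These images choose fresh exponents $\alpha$ and $\beta$ and publish $g^\alpha$ and $g^\beta$, respectively. Put $K=(-1)^{h(g^{\alpha\beta})}$.

The computation in $B$ uses the pad of $u$ as coins to generate $(pp,mk)$ and an offset $\zeta\in\mathbb Z_q$. With $\alpha$ and fresh coins as further private inputs, it outputs

$$(pp,\ \zeta,\ sk_f),\qquad f(z)=\lfloor q/2\rfloor\,h(z^\alpha).$$

Let $\operatorname{sgn}$ be $+1$ on $[0,q/2)$ and $-1$ on the rest of $\mathbb Z_q$. Define

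$$k_u=\operatorname{sgn}\big(\mathrm{Eval}(pp,mk,g^\beta)+\zeta\big),\qquad
\kappa_u=\operatorname{sgn}\big(\mathrm{SEval}(pp,sk_f,g^\beta)+\zeta\big).$$

The label $u$ can compute $k_u$, and $\kappa_u$ is public. With a uniform pad, $\zeta$ is an independent uniform offset, so $k_u=\kappa_uK$ except with negligible probability. This event can be checked efficiently from the pad and the other coins. It therefore also holds with the actual pad.

Make the symmetric construction for $v$ and $B'$. Then $k_v=\kappa_vK$, and so $k_uk_v=\kappa_u\kappa_v$ is public.

For secrecy, consider $(\Pi,K)$. Simulate the two block computations, replace the pads by uniform strings, and simulate the two pairs $(pp,sk_f)$. The exponents $\alpha,\beta$ now occur only in $g^\alpha$, $g^\beta$ and $K$. By DDH, $K$ can be replaced by an independent fair sign. Hence $K$ looks uniform given $\Pi$, and so does $k_u=\kappa_uK$. ∎

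## E Proofs of Necessity

In the models below, every label without a stated role is an independent fair sign.

**Proof of Theorem 4.2(ii).** Some linked pair $u,v$ lies in different parts of the partition. Install a channel between them.

In $P$, the two vertices publish $k_u$ and $k_v$. In $P'$, they publish $-k_u$ and $-k_v$. By (3), $P'\approx P$. Take $Q_j=P'$ for the part containing $v$, and $Q_j=P$ for every other part.

Except with negligible probability, the product of the published signs is $\kappa(\Pi)$ in $P$ and $-\kappa(\Pi)$ in $Q$. A critic can check this. ∎

**Proof of Theorem 4.3(ii).** Take a simple path of links $x=u_0,u_1,\dots,u_m$ ending at a child of $x$. Install independent channels along it. Channel $j$ gives $k_j$ to $u_{j-1}$ and $k_j'$ to $u_j$, with public product $\kappa_j$.

Give each $u_j$ an independent private sign $e_j$ of mean $1/2$. For $0<j<m$, the vertex $u_j$ publishes

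$$y_j=k_j'k_{j+1}e_j .$$

*General case.* Let $x=0$ with probability $1/2$, independently of everything else, and let $x=k_1e_0$ otherwise. If $u_m$ reads $0$ from $x$, it publishes $y_m=\tau k_m'e_m$. Otherwise it publishes a fair sign. Set $\tau=+1$ in $P$ and $\tau=-1$ in $Q$.

Given $x\ne0$, the two models have the same distribution. Given $x=0$, flipping both signs of every channel changes only $y_m$ among the published signs. Hence $P\approx Q$ by (3).

Under the intervention $a=0$, consider the statistic

$$x\prod_{j=1}^m\kappa_jy_j ,$$

where $x$ is the natural value. Except with negligible probability, it equals $\tau\,\mathbf 1[x\ne0]\prod_{j=0}^m e_j$. Its mean is thus $\tau2^{-(m+2)}+o(1)$, which separates $P^a$ from $Q^a$.

*No image parent.* Now $x$ sees no image, so it has no (L4) link. Any (L3) link at $x$ goes to an owned block, and can be replaced by an (L1) link followed by at most one (L2) link. We may therefore choose the path to start with a bidirected edge, so that $k_1=k_1'=k$ is a shared fair sign. Keep the intermediate $y_j$, and define the models as follows.

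- In $P$, let $x=ke_0$. The vertex $u_m$ publishes $y_m=\hat x\,k_m'e_m$, where $\hat x$ is the value it reads from $x$.
- In $Q$, let $x$ be an independent fair sign. The vertex $u_1$ uses $1$ in place of $k_1'$. The vertex $u_m$ uses a fresh private sign $e_0'$ of mean $1/2$ in place of $\hat x$.

In $P$, flip both signs of channels $2,\dots,m$ whenever $k=-1$. By (3), the change is indistinguishable. It removes $k$ from every $y_j$, and for $m=1$ the two factors of $k$ already cancel. The value $x=ke_0$ is then a fair sign independent of all other observations. The resulting distribution is that of $Q$, so $P\approx Q$.

Under $do(x=1)$, the statistic $\prod_{j=2}^m\kappa_j\prod_{j=1}^m y_j$ has mean $o(1)$ in $P$ and mean $2^{-(m+1)}+o(1)$ in $Q$. It does not use the natural value of $x$.

*Overlap.* In each of these models, condition on all channel randomness. Every joint value of $x$, the $y_j$ and the remaining labels has probability at least $8^{-|V|}$. The variables in $V\setminus X$ are determined by the channel randomness and the signs published outside $X$. Hence every value of $X$ has conditional probability at least $8^{-|V|}$ given $V\setminus X$. ∎
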